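# Limits of State Space Design: Attribution Error and Self-Enforcing Policies in Dynamic Catalog Mailing

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm compresses customer histories into states, fits a Markov decision model, and optimizes it. Sun (2003) showed that the fitted model overstates profit when past mailings were based on information missing from the state. We show that eliminating such information does not eliminate the error, and we determine how far a larger state space can reduce it.

Consider any fixed summary of past mailings and purchases that records the customer's age, last mailing and last purchase, and has at most $n$ states per age. Data are unlimited, and the historical policy uses only the current state and mails with probability within $\rho/2$ of one half, where $\rho\le 1/2$. We construct customers on whom mailing has no effect but for whom the fitted model promises a gain of at least $\alpha\rho/(96\ln n)$ per period. Here $\alpha$ is the discount factor and expected profits lie in $[0,1]$. The bound is tight up to an absolute constant for customers with fair-coin purchases and a fixed lifetime. For fixed $\alpha$ and $\rho$, the order $1/\log n$ is tight over all unresponsive customers. For fixed $n$, the worst-case error tends to the whole profit range as $\alpha\to1$.

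We also compare fully mixed self-enforcing policies with the best policy on the same states, a comparison Sun left open. Over state spaces that record age, and with unrestricted customers, the minimax loss has order $\alpha\min\{1,1/((1-\alpha)\log n)\}$. Over all state spaces with $n$ states in total it has order $1/\log n$ for fixed $\alpha$.

## 1 Introduction

### 1.1 Objectives and Results

This paper gives lower bounds, and matching constructions, for dynamic programming models whose states summarize customer histories.

In his study of catalog mailing, Sun [15] adds the mailing history to the usual purchase variables, groups customers into discrete states, and estimates a Markov decision process on these states. He identifies an *attribution error*: if the firm chose whom to mail using information that the model lacks, the model credits the mailing with the effect of that information. His remedies are to optimize only where no such information was used, and to collect new data under policies defined on the model's own states. The second remedy leads to *self-enforcing* policies, which are optimal in the model fitted to their own data.

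We grant these remedies in full. The historical policy is a randomized function of the current state, and there is no sampling noise. We ask what the best state space of a given size can then guarantee. The state space is fixed in advance, and expected profits per period lie in $[0,1]$. There are three results.

1. *Attribution error.* Suppose the state records age, the last mailing and the last purchase, and takes at most $n$ values per age. There are unresponsive customers, and a historical policy with mailing probabilities within $\rho/2\le1/4$ of one half, for which the promised gain is at least $\alpha\rho/(96\ln n)$ per period (Theorem 4). A guarantee of accuracy $\varepsilon$ therefore takes exponentially many states in $1/\varepsilon$. Section 3.4 shows that the rate is attained.

2. *Long horizons.* Under the same assumptions, there are unresponsive customers who almost never buy, while for $\alpha$ near 1 the fitted model predicts that suitable mailings will make them buy almost always (Theorem 5). This holds for every $n$ and every $\rho>0$.

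3. *Self-enforcing policies.* Section 3.3.4 of [15] asks how a self-enforcing policy compares with the best policy on the same states. With unrestricted customers, we find the minimax loss of fully mixed self-enforcing policies up to an absolute constant for state spaces that record age. For arbitrary state spaces we find it up to a factor depending on $\alpha$ (Theorem 9 and Corollary 10).

The cause of the first two results is that a finite state which keeps absorbing new purchases must also keep forgetting old ones. A mailing chosen today on the basis of a purchase that is forgotten tomorrow becomes a proxy for that purchase. Thus the state space creates its own hidden information.

### 1.2 Literature review

#### 1.2.1 Causal inference

The closest precedent is the g-null paradox of Robins and Wasserman [13], revisited by McGrath, Young and Hernán [12]: standard parametric models for sequential treatments can be incompatible with the absence of any effect. Their argument concerns functional forms. Our model is saturated on its states, and our bounds cover every summary of a given size that satisfies the recording assumptions.

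Eliaz, Spiegler and Weiss [5] bound the spurious correlation that an analyst can produce by choosing a misspecified model. Our analyst chooses the model to avoid spurious effects.

#### 1.2.2 Reinforcement learning

Suau, Spaan and Oliehoek [14] show by examples that a policy can turn one variable into a proxy for another, which is the qualitative mechanism used here. Conditions under which a reduced state is valid appear in [1, 2, 6]. Chaudhari et al. [3] obtain consistent evaluation on any abstraction by importance weighting with whole histories. Our bounds concern the unweighted model of [15].

The lower bounds in [7, 10, 11] concern the sample size needed for off-policy evaluation on selected hard instances. Van Roy [16] and Dong, Van Roy and Zhou [4] bound the loss from a given aggregation in terms of how well it approximates the optimal value function. We know of no earlier bound on either of our two errors that holds across state spaces as a function of their size.

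We borrow three standard tools: the entropy proof of Chang's inequality [9], the second-moment calculation behind the leftover hash lemma [8], and the recursion for marginalized importance ratios [17].

### 1.3 Structure of Paper

Section 2 sets up the model. Section 3 treats the attribution error and Section 4 treats self-enforcing policies. Section 5 concludes.

## 2 Overview of model and notations

A customer of age $t$ has a history $h=(a_0,y_0,\dots,a_{t-1},y_{t-1})$. Here $a_k=1$ if a catalog was mailed in period $k$, and $y_k=1$ if the customer purchased. Otherwise these variables equal $-1$.

A *population* specifies, for each history and action, an expected immediate profit $g(h,a)\in[0,1]$ and the joint law of the purchase and of whether the customer leaves at the end of the period. Lifetimes are bounded, and a departing customer is replaced by one with an empty history. This is a finite Markov decision process whose true states are histories.

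A population is *inert* if none of these quantities depends on present or past mailings. A *coin population* is an inert population with a fixed lifetime and independent fair purchases.

A *state space* is any function $\phi$ of the history, and $S_t$ is its value at age $t$. It need not be recursively computable.

- It is *dated* if the state determines the age. Its *width* is then the largest number of states at one age.
- It *records the last period* if $S_{t+1}$ determines $(a_t,y_t)$.

Throughout, $n\ge4$ and $\ell:=\lceil\log_2 n\rceil+1$.

A *policy* is a randomized function of the state. We identify it with its mean action $\lambda(s)\in[-1,1]$, so that $\lambda(a|s)=(1+a\lambda(s))/2$. It is *fully mixed* if $|\lambda(s)|<1$ for all $s$. For $0<\rho\le1/2$, it is a *$\rho$-policy* if $|\lambda(s)|\le\rho$ for all $s$.

Data come from a fully mixed policy $\lambda$ in steady state. Let $p$ be the steady state law of the history and $\tilde p$ that of the state. The *fitted model* has transition probabilities and profits
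$$\tilde P(u|s,a)=\Pr(\text{next state is }u\mid S=s,\,a),\qquad \tilde g(s,a)=E[g\mid S=s,\,a].$$
This is the aggregated model of [15, Chapter 3].

For a policy $\pi$, let $J^\pi$ and $\tilde J^\pi$ be its true and fitted profit-to-go at discount factor $\alpha\in(0,1)$. We put them on a per-period scale:
$$V(\pi)=(1-\alpha)\,p^TJ^\pi,\qquad \tilde V(\pi)=(1-\alpha)\,\tilde p^T\tilde J^\pi .$$

Under $\lambda$, the fitted chain started from $\tilde p$ gives (state, action, next state) its true steady state law. Hence $\tilde p$ is stationary for that chain and
$$\tilde V(\lambda)=V(\lambda). \tag{2.1}$$
These are Lemma 1 and Proposition 2 of [15].

In an inert population all policies have the same true value, so the *attribution error* is
$$\mathrm{Err}:=\max_\pi\tilde V(\pi)-V(\lambda).$$
A holdout sample cannot reveal it, because an unlimited holdout sample produces the same fitted model.

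## 3 The Attribution Error

### 3.1 A Toy Example

Customers live for three periods and purchase according to fair coins. Expected profit at age 2 is 1 if $y_0=1$ and 0 otherwise. The state is the age, the last mailing and the last purchase. At age 1 the firm mails with probability $3/4$ to customers who have just purchased, and with probability $1/4$ to the others.

At age 2 the state no longer contains $y_0$. The fitted profit is $3/4$ in the states that follow a mailing and $1/4$ in the others. The model therefore recommends mailing to everyone at age 1 and promises $3/4$ at age 2. The true figure is $1/2$ under every policy.

Adding $y_0$ to the state repairs this example. The rest of the section shows that no repair works for all examples. Both recording assumptions are needed: the state spaces (age, last purchase) and (age, last mailing) have zero error in every inert population.

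### 3.2 Theoretical justifications

The first lemma limits how much a state can remember. It is Chang's inequality, and we include the proof from [9].

**Lemma 1** *If $y_0,\dots,y_{t-1}$ are independent fair signs and $S$ takes at most $n$ values, then $\sum_k E\big(E[y_k|S]\big)^2\le2\ln n$.*

**Proof.** Pinsker's inequality gives $E(E[y_k|S])^2\le 2I(y_k;S)$. By independence, $\sum_kI(y_k;S)\le I(y_0,\dots,y_{t-1};S)\le\ln n$. ∎

The second lemma converts forgetting into an apparent effect of mailing. Let $\phi$ be dated and record the last period. Fix an age $t$ and the law of the history among customers of that age. Suppose that in period $t$ the purchase is a fair coin and nobody leaves.

Let $F$ be a function of the age-$t$ history with $|F|\le1$, and put $m=E[F|S_t]$. For $b\in\{-1,0,1\}$, let $E_b$ denote expectation when the policy at age $t$ is $\lambda=b\rho m$. Define
$$M_b=E_b[F|S_{t+1}],\qquad D(F)=Em^2-E_0M_0^2,\qquad \Gamma_b=b\,E_b\big[(a_t-\lambda(S_t))M_b\big].$$
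Thus $D(F)$ measures how much of $F$ is forgotten under untargeted mailing. The quantity $\Gamma_b$ measures the fitted effect of the mailing on the next period's estimate of $F$.

**Lemma 2** *(i) $\frac12(\Gamma_1+\Gamma_{-1})\ge\rho D(F)/2$.*

*(ii) For every function $G$ of $y_0,\dots,y_t$,*
$$\tfrac12\sum_{b=\pm1}E_b\big(E_b[G|S_{t+1}]\big)^2\ge E_0\big(E_0[G|S_{t+1}]\big)^2 .$$

**Proof.** Draw a fair sign $B$ independently of the history and use the policy $B\rho m$. Averaged over $B$, the law of the data is that of $E_0$. Part (ii) is then Jensen's inequality, comparing conditioning on $(S_{t+1},B)$ with conditioning on $S_{t+1}$.

For (i), let $b=\pm1$. Since $S_{t+1}$ determines $a_t$, we have $E_b[a_tM_b]=E_b[a_tF]=b\rho E[mF]$. Therefore
$$\Gamma_b=\rho\big(E_b[mF]-E_b[mM_b]\big)=\rho\,E_b\,\mathrm{Cov}_b(m,F\mid S_{t+1}).$$

Condition on $S_{t+1}=u$, which fixes $a_t$. Under the averaged law, let $\bar m$ and $v$ be the conditional mean and variance of $m$, and let $c$ be the conditional covariance of $m$ and $F$. The mean of $B$ given the history, $a_t$ and $y_t$ is $\rho a_tm$. Hence
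$$\mathrm{Cov}(m,B|u)=\rho a_tv,\qquad \mathrm{Cov}(F,B|u)=\rho a_tc,\qquad \mathrm{Var}(B|u)=1-\rho^2\bar m^2 .$$
Every function of a sign is affine, so the law of total covariance gives
$$E\big[\mathrm{Cov}(m,F\mid u,B)\,\big|\,u\big]=c-\frac{\rho^2vc}{1-\rho^2\bar m^2}\ge c-\frac v3,$$
where we used $|c|\le1$ and $\rho\le1/2$. Finally,
$$2E_0c=2Em^2-2E_0[mM_0]=D(F)+E_0(m-M_0)^2\ge D(F)+E_0v .$$
The average of $\Gamma_1$ and $\Gamma_{-1}$ is therefore at least $\rho\,(D(F)/2+E_0v/6)$. ∎

We want to apply this at every age. The difficulty is that targeting at one age changes what later states mean. Part (ii) says that, on average over the direction of targeting, this does not reduce what the state remembers. A potential function can then control the whole sequence.

**Proposition 3** *Let $\phi$ be dated, have width at most $n$ and record the last period. Let purchases be independent fair coins and let the lifetime be $T\ge8\ln n+2$. For $t=0,\dots,T-2$ one can choose $F_t\in\{0,y_0,\dots,y_{t-1}\}$ and $b_t=\pm1$ so that, under the $\rho$-policy $\lambda(S_t)=b_t\rho E[F_t|S_t]$, the resulting quantities $\Gamma^{(t)}:=\Gamma_{b_t}$ satisfy*
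$$\frac1T\sum_{t=0}^{T-2}\Gamma^{(t)}\ge\frac{\rho}{32\ln n}.$$

**Proof.** Put $K=4\ln n$ and $\beta=1-1/K$, and define
$$\Phi_t=\sum_{k<t}\beta^{\,t-1-k}\,E\big(E[y_k|S_t]\big)^2 .$$
Then $\Phi_0=0$. By Lemma 1, $\Phi_t\le2\ln n$ under any policy, so $\beta\Phi_t\ge\Phi_t-1/2$.

Suppose the policy has been chosen before age $t$. Let $F_t$ maximize $D(F)$ over $\{0,y_0,\dots,y_{t-1}\}$, and call the maximum $D\ge0$. Let $\Phi^b_{t+1}$ be the next potential under the policy $b\rho E[F_t|S_t]$. Since $S_{t+1}$ determines $y_t$ and $\sum_{j\ge1}\beta^j\le K$,
$$\Phi^0_{t+1}=1+\beta\Phi_t-\sum_{k<t}\beta^{\,t-k}D(y_k)\ge\Phi_t+\tfrac12-KD .$$
By both parts of Lemma 2, the average over $b=\pm1$ of $\Phi^b_{t+1}+(2K/\rho)\Gamma_b$ is at least $\Phi^0_{t+1}+KD$. We can therefore choose $b_t$ with
$$\Phi_{t+1}+\frac{2K}{\rho}\Gamma^{(t)}\ge\Phi_t+\frac12 .$$
Summing over $t$ gives $(2K/\rho)\sum_t\Gamma^{(t)}\ge(T-1)/2-2\ln n\ge T/4$. ∎

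It remains to turn these one-period effects into profit-to-go. Effects at longer lags could cancel them, and we use random signs to prevent this.

**Theorem 4** *Let $\phi$ be dated, have width at most $n$ and record the last period. For every $\alpha\in(0,1)$, $0<\rho\le1/2$ and integer $T\ge8\ln n+2$, there are a coin population with lifetime $T$ and a $\rho$-policy such that*
$$\mathrm{Err}\ge\frac{\alpha\rho}{96\ln n}.$$

**Proof.** Take $\lambda$ from Proposition 3, with $\lambda=0$ at age $T-1$. Let $\theta_0,\dots,\theta_{T-2}$ be independent fair signs. Set the expected profit to $1/2$ at age 0 and to $(1+\theta_tb_tF_t)/2$ at age $t+1$. For every $\theta$ this is a coin population with $V(\lambda)=1/2$, and $\tilde P$ does not depend on $\theta$.

Define a policy $\pi^\theta$ at ages $t\le T-2$ by
$$\pi^\theta(a|s)=\lambda(a|s)\Big(1+\tfrac23\theta_t\big(a-\lambda(s)\big)\Big),$$
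and let it equal $\lambda$ at age $T-1$. These are probabilities, because $|a-\lambda(s)|\le3/2$ and $a-\lambda(s)$ has mean zero under $\lambda$.

Run the fitted chain from $\tilde p$ under $\pi^\theta$. At every step the age is uniform on $\{0,\dots,T-1\}$. The expected profit at step 0 is $1/2$.

Consider a step $i\ge1$ at which the age is $t+1$. The law of the preceding state depends only on the transitions since the start, or since the latest replacement if there was one. These involve only signs $\theta_k$ with $k<t$, each at most once. Averaging over those signs replaces $\pi^\theta$ by $\lambda$, so the preceding state has its steady state law at age $t$.

The fitted profit at age $t+1$ is $(1+\theta_tb_tM_{b_t})/2$, whatever action is then taken. Averaging also over $\theta_t$, the expected profit at this step is
$$E_\theta E_{b_t}\Big[\Big(1+\tfrac23\theta_t(a_t-\lambda(S_t))\Big)\frac{1+\theta_tb_tM_{b_t}}2\Big]=\frac12+\frac{\Gamma^{(t)}}3 .$$
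The steps $i\ge1$ have total weight $\alpha$. Hence
$$E_\theta\tilde V(\pi^\theta)=\frac12+\frac{\alpha}{3T}\sum_t\Gamma^{(t)}\ge\frac12+\frac{\alpha\rho}{96\ln n},$$
and some $\theta$ does at least as well as the average. ∎

### 3.3 Long horizons

When customers can leave, small errors in fitted retention multiply. The next theorem exploits this. Profit is now the purchase indicator itself, so every realized profit is available to $\phi$.

**Theorem 5** *Let $\phi$ be dated, have width at most $n$ and record the last period. For every $0<\rho\le1/2$ and $\varepsilon>0$, there are an inert population earning one unit per purchase and a $\rho$-policy $\lambda$ such that, for all $\alpha$ sufficiently close to 1,*
$$V(\lambda)\le\varepsilon\qquad\text{and}\qquad\max_\pi\tilde V(\pi)\ge1-\varepsilon .$$

**Proof.** We construct the population, $\lambda$, and a fully mixed policy $\pi$ in order of age. Unless stated otherwise, $\pi=\lambda=0$ and nobody leaves.

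*Importance ratios.* Let $\nu_t(s)$ be the probability that a new customer reaches state $s$ at age $t$ under $\lambda$. Let $d_t(s)$ be the same probability in the fitted model under $\pi$, and put $w_t=d_t/\nu_t$. The definition of $\tilde P$ gives
$$w_{t+1}(u)=E\Big[w_t(S_t)\frac{\pi(a_t|S_t)}{\lambda(a_t|S_t)}\ \Big|\ \text{age }t+1\text{ is reached},\ S_{t+1}=u\Big]. \tag{3.1}$$
Let $\Psi_t=E[\ln w_t(S_t)\mid\text{age }t\text{ is reached}]$, so $\Psi_0=0$. By Jensen's inequality, the fitted probability of reaching age $t$ is at least $e^{\Psi_t}$ times the true one. Also by Jensen's inequality, $\Psi$ does not decrease in a period in which $\pi=\lambda$ and nobody leaves.

*One stage.* We show that from any age $t_0$ one can add at most $\ell+1$ periods in which exactly half the customers leave and $\Psi$ increases by at least $\delta:=\rho^2/(64\ell^2)$. Purchases within the stage are independent fair coins. All expectations are conditional on reaching age $t_0$.

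Tentatively run $\ell$ periods with $\lambda=0$. The $2^\ell$ products $\chi_I=\prod_{k\in I}y_k$, for $I\subseteq\{t_0,\dots,t_0+\ell-1\}$, are orthonormal. Bessel's inequality, applied to the indicator of each state, gives
$$\sum_IE\big(E[\chi_I|S_{t_0+\ell}]\big)^2\le n .$$
Fix an $I$ whose term is at most $1/2$. Let $F_t=\prod_{k\in I,\,k<t}y_k$ and $e_t=E(E[F_t|S_t])^2$. Then $e_{t_0}=1$ and $e_{t_0+\ell}\le1/2$.

Because $S_{t+1}$ determines $y_t$, we have $e_t-e_{t+1}=D(F_t)$. So some $t\in\{t_0,\dots,t_0+\ell-1\}$ has $D(F_t)\ge1/(2\ell)$. For this $t$, the product $F=F_t$ is nonempty and is therefore a fair sign.

Keep the tentative construction before age $t$. At age $t$ use $\lambda=b\rho E[F|S_t]$, with $b$ chosen by Lemma 2 so that $\Gamma_b\ge\gamma:=\rho/(4\ell)$. For a sign $C$ to be chosen, set
$$\frac{\pi(a_t|S_t)}{\lambda(a_t|S_t)}=1+Cx,\qquad x=\frac\gamma2\,b\,\big(a_t-\lambda(S_t)\big).$$
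At the end of period $t+1$, let the customers with $F\ne C$ leave. This rule depends only on purchases. Applying (3.1) and Jensen's inequality twice,
$$\begin{aligned}\Psi_{t+2}&\ge E_b[\ln w_{t+1}(S_{t+1})\mid F=C]=E_b\big[(1+CM_b)\ln w_{t+1}(S_{t+1})\big]\\&\ge E_b\big[(1+CM_b)\big(\ln w_t(S_t)+\ln(1+Cx)\big)\big].\end{aligned}$$
Since $|x|\le1/2$, we have $\ln(1+Cx)\ge Cx-x^2$. The average of the last expression over $C=\pm1$ is therefore at least
$$\Psi_t+E_b[M_bx]-E_bx^2\ge\Psi_{t_0}+\frac{\gamma^2}2-\frac{\gamma^2}4=\Psi_{t_0}+\delta .$$
Choosing the better sign $C$ completes the stage.

*The population.* A customer first spends $W=N(\ell+1)$ periods without purchasing, and then passes through $N$ stages. A customer who survives them all purchases in each of $2^N$ further periods and then leaves.

The true expected number of purchases in a lifetime is at most $2(\ell+1)+1$, and the lifetime is at least $W$. Hence $V(\lambda)\le3/N$.

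In the fitted model under $\pi$, the final phase is reached with probability at least $2^{-N}e^{N\delta}$. As $\phi$ is dated, this phase lasts $2^N$ periods and pays 1 per period in the fitted model too. At most $2W$ periods precede it. By the renewal reward theorem, the fitted long-run average profit is at least
$$\frac{e^{N\delta}}{e^{N\delta}+2N(\ell+1)} .$$
Take $N$ so large that this exceeds $1-\varepsilon$ and $3/N\le\varepsilon$. As $\alpha\to1$, $\tilde V(\pi)$ converges to the fitted long-run average. ∎

### 3.4 Mitigating the attribution error

The rate in Theorem 4 is attained by forgetting rarely and all at once. Divide a customer's periods into consecutive blocks of length $L$. At age $t\ge1$, the *current block* consists of periods $L\lfloor(t-1)/L\rfloor,\dots,t-1$.

**Proposition 6** *Let the state consist of the age, the purchases in the current block and the last mailing. This state space has width at most $2^{L+1}$. For every coin population and every $\rho$-policy, $\mathrm{Err}\le2\alpha\rho/L$.*

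**Proof.** Write $S_t=(Z_t,a_{t-1})$, where $Z_t$ contains the age and the purchases, and write $t-1=jL+i$ with $0\le i<L$. Let $\mu_k$ be the mean of $a_k$ given the entire purchase sequence. Then $|\mu_{jL}|\le\rho$.

For $jL<k<t$, $\mu_k$ is an affine function of $\mu_{k-1}$. Its coefficients are determined by $Z_t$, and its slope is $(\lambda(Z_k,1)-\lambda(Z_k,-1))/2\in[-\rho,\rho]$. Given $Z_t$, the variable $\mu_{t-1}$ therefore lies in an interval of length $2\rho^{i+1}$.

The profit $g\in[0,1]$ is a function of purchases, so
$$|\mathrm{Cov}(g,a_{t-1}|Z_t)|=|\mathrm{Cov}(g,\mu_{t-1}|Z_t)|\le\rho^{i+1}/2 .$$
Consequently
$$\big|E[g|S_t]-E[g|Z_t]\big|\le\frac{|\mathrm{Cov}(g,a_{t-1}|Z_t)|}{1-\rho}\le\rho^{i+1}.$$
The left side is zero at age 0 and in the first block. The bounds sum to at most $2\rho$ over each later block, and there are at most $T/L$ later blocks, where $T$ is the lifetime.

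In the fitted model, purchases remain fair coins, so $Z$ keeps its steady state law under every policy. The expected fitted profit thus equals $V(\lambda)$ at step 0 and exceeds it by at most $2\rho/L$ at each later step. ∎

Take $L=\lfloor\log_2n\rfloor-1$. Together with Theorem 4, this shows that the minimax error over coin populations and $\rho$-policies is $\Theta(\alpha\rho/\log n)$, with absolute constants. The minimum is over the state spaces allowed in that theorem.

For general populations we use the *block space*, which stores all mailings and purchases in the current block. Its dated version also stores the age and has width at most $4^L$. Its undated version stores only whether the block is the first, and has at most $4^{L+1}$ states in total. Define
$$\psi(L)=\frac{\alpha+\alpha^2+\dots+\alpha^L}{L}.$$

**Proposition 7** *For either version of the block space, every population, every fully mixed $\lambda$ and every policy $\pi$, we have $|\tilde V(\pi)-V(\pi)|\le\psi(L)$.*

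**Proof.** Call a transition from age $jL$ to age $jL+1$, with $j\ge1$, a *reset*. Any other transition either produces the empty history or appends $(a,y)$ to a state $s$. In the second case the new state $u$ consists exactly of these extensions of the histories in $s$. Since $\lambda$ depends only on $s$, the law $p(\cdot|u)$ is the Bayes update of $p(\cdot|s)$.

Start the true process from $p$ and follow $\pi$. By induction, until the first reset the history has conditional law $p(\cdot|S)$ given the states and actions so far. Up to that time the true and fitted processes have the same transition probabilities and expected profits. Their expected profits at step $i$ therefore differ by at most the probability of a reset in the first $i$ transitions.

For $i\le L$, such a reset requires the starting age to be among the last $i$ elements of some set $\{jL+1,\dots,(j+1)L\}$, because a new customer needs $L+1$ transitions. The steady state probability of an age is nonincreasing in the age, so this event has probability at most $i/L$. Finally,
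$$(1-\alpha)\sum_{i\ge0}\alpha^i\,\frac{\min(i,L)}L=\psi(L).\qquad∎$$

In particular, for fixed $\alpha$ and $\rho$ the minimax error over all inert populations is $\Theta(1/\log n)$. By Theorem 5, it tends to 1 when $n$ is fixed and $\alpha\to1$.

## 4 The Performance of Self-Enforcing Policies

A fully mixed policy $\lambda$ is *self-enforcing* if it is optimal in the model fitted to its own data. This is the equilibrium-optimality condition of [15]. Its *loss* is
$$\mathrm{Loss}:=\max_\pi V(\pi)-V(\lambda),$$
where $\pi$ ranges over policies on the same state space. Populations need not be inert in this section.

### 4.1 Notations

Let customers live for $T$ periods and purchase in every period, and let $\lambda=0$. Draw $h$ from $p$. Then draw $h'$, conditionally independently, from $p(\cdot|\phi(h))$.

For a deterministic policy $\pi$, let $R(h)$ be the number of consecutive most recent actions in $h$ that agree with $\pi$. If $h$ has age $t$, write $i\wedge t=\min(i,t)$ and put
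$$\Lambda(h)=(1-\alpha)\sum_{i\ge0}\alpha^i\,2^{\,i\wedge t}\,\mathbf 1\{R(h)\ge i\wedge t\}. \tag{4.1}$$
Starting from $p$ and following $\pi$, the probability of being at $h$ after $i$ steps is $p(h)\,2^{\,i\wedge t}\mathbf 1\{R(h)\ge i\wedge t\}$. Hence $V(\pi)=E[\Lambda(h)g(h)]$ for every profit function $g$ of the history.

### 4.2 Results

**Lemma 8** *For every deterministic $\pi$ there is a profit function for which $\lambda=0$ is self-enforcing and $V(\pi)-V(\lambda)=\frac14E|\Lambda(h)-\Lambda(h')|$.*

**Proof.** Set $g(h)=\frac12+\frac12E[\mathrm{sgn}(\Lambda(h)-\Lambda(h'))\mid h]$. Given the state, $h$ and $h'$ are exchangeable, so $\tilde g\equiv1/2$. Every policy is then optimal in the fitted model, and $V(\lambda)=1/2$. Using $E\Lambda=1$ and exchangeability again,
$$V(\pi)-\tfrac12=\tfrac12E\big[\Lambda(h)\,\mathrm{sgn}(\Lambda(h)-\Lambda(h'))\big]=\tfrac14E|\Lambda(h)-\Lambda(h')| .\qquad∎$$

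**Theorem 9** *For every state space below and every $\alpha\in(0,1)$, there are a population and a fully mixed self-enforcing policy with the stated loss.*

*(a) If $\phi$ is dated and has width at most $n$, then $\mathrm{Loss}\ge\psi(\ell)/32$.*

*(b) If $\phi$ is any state space with at most $n$ states, then $\mathrm{Loss}\ge\alpha(1-\alpha)/(16(\ell+1))$.*

**Proof.** Choose $\pi$ by assigning independent fair actions to the states. By Lemma 8 it suffices to bound $E|\Lambda(h)-\Lambda(h')|$ on average over $\pi$. We use two elementary facts.

- A variable with at most $n$ values allows $\ell$ or more independent fair signs to be guessed with probability at most $n2^{-\ell}\le1/2$.
- For any function $X$ of the history, the best guess of $X(h)$ from $\phi(h)$ errs with probability at most $\Pr(X(h)\ne X(h'))$. Indeed, the largest atom of a distribution is at least the sum of its squared atoms.

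*(a)* Take $T=4\ell$. The *$j$-segment* of a history is the list of its last $j$ (state, action) pairs. Let $\delta_t(j)$ be the probability, given age $t\ge j$, that $h$ and $h'$ have different $j$-segments. It is nondecreasing in $j$.

Fix $1\le j\le\ell$ and let $r=\lceil\ell/j\rceil$, so that $\ell\le rj<2\ell$. For $t\ge2\ell$, guess the $j$-segment from $S_t$. This guess includes a guess of $S_{t-j}$, from which we guess the preceding segment, and so on for $r$ rounds. If all rounds succeed, we recover $rj\ge\ell$ fair actions. By the two facts and the union bound,
$$\sum_{c=0}^{r-1}\delta_{t-cj}(j)\ge\frac12 .$$
Sum this over $t=2\ell,\dots,4\ell-1$. Each age occurs at most $r$ times, so
$$\sum_{t=j}^{T-1}\delta_t(j)\ge\frac{\ell}{r}\ge\frac j2 . \tag{4.2}$$

The histories $h$ and $h'$ have the same age. The events in (4.1) are nested, so all terms of $\Lambda(h)-\Lambda(h')$ have the same sign.

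Suppose the $j$-segments of $h$ and $h'$ differ, where now $j$ is any positive integer up to their age. States at different ages are distinct, so $R(h)\ge j$ has probability $2^{-j}$ over $\pi$. Given this event, $R(h')\ge j$ has probability at most $1/2$, as one sees at an age where the pairs differ. By symmetry,
$$E_\pi\,2^j\big|\mathbf 1\{R(h)\ge j\}-\mathbf 1\{R(h')\ge j\}\big|\ge1 .$$
Applying (4.2) with $j=i\wedge\ell$ and using the monotonicity of $\delta_t$,
$$E|\Lambda(h)-\Lambda(h')|\ge\frac{1-\alpha}{T}\sum_{i\ge1}\alpha^i\sum_{t=1}^{T-1}\delta_t(i\wedge t)\ge\frac{1-\alpha}{8\ell}\sum_{i\ge1}\alpha^i(i\wedge\ell)=\frac{\psi(\ell)}8 .$$

*(b)* Take $T=\ell+1$. Let $\delta$ be the probability that $h$ and $h'$ have different last (state, action) pairs, giving the empty history a special symbol. The error probabilities of the best guess of this pair, summed over all ages, are at most $T\delta$. Guessing backwards from $S_\ell$ recovers $\ell$ fair actions unless an error occurs. Hence $\delta\ge1/(2(\ell+1))$.

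By (4.1), $\Lambda=1$ at the empty history. At other histories, $\Lambda=1-\alpha$ if the last action disagrees with $\pi$, and $\Lambda\ge(1-\alpha)(1+2\alpha)$ if it agrees.

If two nonempty histories have different last pairs, exactly one of them agrees with $\pi$ with probability at least $1/2$. If exactly one history is empty, the other disagrees with probability $1/2$. In both cases $E_\pi|\Lambda(h)-\Lambda(h')|\ge\alpha(1-\alpha)/2$. Multiplying by $\delta/4$ gives the claim. ∎

**Corollary 10** *Consider the worst loss over all populations and all fully mixed self-enforcing policies.*

*(a) Its minimum over dated state spaces of width at most $n$ lies between $\psi(\ell)/32$ and $5\psi(\ell)$. With absolute constants, it has order*
$$\alpha\min\Big\{1,\frac1{(1-\alpha)\log n}\Big\}.$$

*(b) For fixed $\alpha$, its minimum over all state spaces with at most $n$ states is $\Theta(1/\log n)$.*

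**Proof.** The lower bounds are Theorem 9. On the block space, Proposition 7, self-enforcement and (2.1) give
$$V(\pi)\le\tilde V(\pi)+\psi(L)\le\tilde V(\lambda)+\psi(L)=V(\lambda)+\psi(L).$$
For (a), take $L=\lfloor\log_4n\rfloor$. Then $L\le\ell\le2L+3\le5L$, so $\psi(L)\le5\psi(\ell)$. The stated order follows from $\psi(\ell)=\alpha(1-\alpha^\ell)/((1-\alpha)\ell)$. For (b), take the undated version with $L=\lfloor\log_4n\rfloor-1$, for $n\ge16$. ∎

The same inequalities cover policies with forced exploration. On the block space, a fully mixed $\lambda$ with $\tilde V(\lambda)\ge\max_\pi\tilde V(\pi)-\eta$ has loss at most $\psi(L)+\eta$.

### 4.3 Further Discussions

The first open issue is the role of age. Theorems 4 and 5 need a dated state space, because the historical policy is built one age at a time. This is automatic in finite horizon models. The tree of [15] uses age, purchase recency and mailing stocks, but need not determine the age or the last period exactly. Of our lower bounds, only Theorem 9(b) covers every such tree.

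The second issue is what the state space may depend on. We fix $\phi$ before the population, as in [15, Chapter 3], and let it read mailings and purchase indicators. We do not treat a state space that is rebuilt after each batch, and in Theorem 4 the state does not read order values.

The third issue is the discount factor. For general inert populations, we have not determined how the minimax attribution error depends on $\alpha$ between the regimes of Theorems 4 and 5.

The fourth issue is selection among fixed points. Theorem 9 exhibits one poor self-enforcing policy, in a fitted model that is indifferent among all policies. It does not say that every self-enforcing policy is poor.

## 5 Conclusions

Basing historical mailings only on the model's own states does not remove the attribution error. If the state records age, the last mailing and the last purchase, then for fixed $\alpha$ and $\rho$ the best worst-case error falls only as $1/\log n$, and no finite width controls it uniformly over horizons. For fixed $\alpha$, the same rate governs the worst loss of fully mixed self-enforcing policies on arbitrary state spaces.

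These are worst-case statements with unoptimized constants, and they do not measure the bias in any particular data set. They show that strong uniform guarantees need assumptions about customers, or an estimator that uses more of the trajectory than one-step transitions between states.
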